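# Nearly Additive Worst-Case Delay with Stateless Dampers and Unsynchronized, Low-Drift Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A damper holds a packet for a time given by its header, and needs neither per-flow state nor clock synchronization. Existing damper designs charge a worst-case queue at every hop, so a flow with rate $r$ and $h$ hops can suffer a delay of order $h/r$. With a common clock, order $h+1/r$ is achievable. We show that dampers can come within a polylogarithmic factor of this without a common clock.

We consider $n$ token-bucket flows on fixed routes in any topology, with equal packet lengths and link rates, at any fixed load below one. Clock offsets are arbitrary. The drift, multiplied by the longest path length plus a polylogarithmic term, must be below a constant. We construct a stateless damper with which, in every execution, no packet is lost and a flow with burst $b$ has delay at most
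$$b/r+O\big((h+1/r)\log^2 n+\log^4 n\big)$$
plus propagation. This form assumes that the network parameters are polynomial in $n$, and that timing errors are at most one packet time per path and per packet period; a general formula covers the other cases. The mechanism is deterministic once the sources have drawn random tables, which are valid with high probability.

For deterministic mechanisms without feedback or a common clock, we also give networks where a factor $\log n/\log\log n$ on $1/r$ is unavoidable, and networks of polynomial size where order $h/r$ is unavoidable if nodes neither write in packets nor send control messages. The upper bound is asymptotic and its constants are large.

## I. Introduction

Time-sensitive networks must bound the delay and jitter of every packet, and there are two families of solutions. Time-triggered networks distribute a common time and plan transmissions so that they do not collide. Asynchronous networks let clocks run freely and absorb collisions in queues. The second family is attractive at large scale, where a common time is costly to maintain.

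Dampers [2]–[4] belong to the second family. A node writes in a packet how early it is, and the next node holds it for that long. Mohammadpour and Le Boudec [1] analyzed dampers with non-ideal clocks. They showed that the residual jitter is small, and gave conditions under which synchronization does not improve their bounds.

The cost is latency. Every packet is brought to the worst-case delay of every hop. If $N$ flows can reach a port together, the delay bound of their class is at least $N$ packet times, and $h$ such hops cost $hN$. At a fixed load and with equal rates, this is of order $h/r$. Weighted fair queuing [6] and asynchronous traffic shaping [7] have bounds of the same multiplicative form. With a common clock, the additive bound $O(h+1/r)$ is achievable in every topology [12]. This raises the question: *is synchronization necessary for additive worst-case delay?*

The obstacle is that free-running clocks slide against each other. Whatever phases the sources start with, any combination of phases may occur later. In particular, fresh cross traffic may collide with a packet at every hop.

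We show that the answer is no, up to polylogarithmic factors and for sufficiently accurate devices. We assume fixed routes, equal packet lengths and equal link rates.

* We introduce *auction dampers*, which are stateless and use no control messages. At any fixed load below one, and under the drift condition (4), a flow pays $1/r$ a polylogarithmic number of times instead of $h$ times (Theorem 1). Each hop adds a polylogarithmic delay and a term due to timing errors. The sources use random tables that are drawn once. With high probability, these tables give the guarantee for all traffic and all clock behaviors.
* Without a common clock or feedback, every deterministic mechanism pays $1/r$ at least $\Omega(\log n/\log\log n)$ times on some networks with $n$ flows, even with unlimited state (Theorem 2). On these networks Theorem 1 is optimal within a factor $O((\log\log n)^2)$.
* If, in addition, nodes neither write in packets nor send control messages, then order $h/r$ is unavoidable on some networks of polynomial size (Theorem 3).

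Section II reviews earlier work and Section III gives the model. Section IV defines auction dampers and Section V states their guarantees. Section VI gives the lower bounds, Section VII compares the bounds, and Section VIII concludes. The proofs of the theorems are in the Appendix.

## II. Related Works

Dampers originate in the delay-jitter regulators of Verma et al. [2] and in rate-controlled static priority [3]; the name is due to Cruz [4]. A large-scale design is studied in [9]. Our model of timing errors follows [1], which uses the clock model of Thomas and Le Boudec [5]. Stoica and Zhang [8] obtain the guarantees of fair queuing without per-flow state. In these works, and in the recent tutorial on decentralized latency models [10], each hop contributes a worst-case queuing delay or a term $1/r$.

Additive bounds start with Leighton, Maggs and Rao [11], for a batch of packets that is known in advance. Andrews et al. [12] extend them to permanent sessions, using periodic schedules defined on a common time axis. Andrews and Zhang [13] use random deadlines and obtain bounds that hold with high probability. We take from this line of work the idea of spreading packets by random delays.

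The closest result is by Haeupler, Patel, Roeyskoe, Stein and Zuzic [14]. They show that deterministic local rules can deliver any batch of packets, with paths from a known set of polynomial size, in time within a polylogarithmic factor of congestion plus dilation. Their nodes share a step counter, and all packets go through the same sequence of rounds. Lemma 3 below adapts their union bound over "bad patterns" and their repeated halving. Our setting has no common rounds and its traffic is continuous. Moreover, at a load close to one there is no room to reserve separate capacity for each retry. The credit mechanism of Section IV addresses these difficulties.

Other ingredients also have precedents. Transmission patterns that work for all clock offsets appear in Massey and Mathys [15], for a single collision channel. Charging all participants of a conflict at the same rate is the idea behind local-ratio algorithms [16] and the Landlord caching algorithm [17]. Exponentially growing weights are standard in online routing [18]. The lower bounds use time shifting, as in [19].

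To our knowledge, no earlier mechanism gives a nearly additive delay bound for every execution without a common time.

## III. System Model

### A. Terminology

The network is a directed graph, possibly with cycles, and carries $n\ge2$ flows. All packets have the same length, header included, and all links have the same rate. The time unit is the transmission time of a packet. Nodes store and forward, and buffers do not overflow. Times are in international atomic time (TAI) unless they are called local.

Flow $i$ follows a fixed path of $h_i\le H$ distinct links. It emits finitely many packets, and at most $b_i+r_it$ in any closed interval of length $t$, where $b_i\ge1$ and $r_i\ge r_{\min}>0$. The *load* is the largest sum of the rates $r_i$ over the flows that share a link.

*Port $k$* of a flow is the output port of its $k$th link and belongs to its $k$th node. A packet reaches the end of link $e$ between $\pi_e$ and $\pi_e+\nu$ after its transmission ends, where $\pi_e\ge 0$ is fixed. Let $\Pi_{i,k}$ be the sum of $\pi_e$ over the first $k-1$ links of flow $i$. Put $\Pi_i=\Pi_{i,h_i+1}$ and $\Pi=\max_i\Pi_i$.

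A port is *stateless* if its decisions depend only on its clock, on network-wide constants, and on the headers of the packets it currently holds. Sources may keep state for their own flows.

### B. Assumptions on the Clocks

Clocks are continuous, increasing and not synchronized. As in [1], [5], an interval of local length $d$ has TAI length $d'$ with
$$\frac{d-\eta}{\rho}\le d'\le\rho d+\eta .\tag{1}$$
We call $\delta=\rho-1\ge0$ the *drift*. Thus $|d'-d|\le\delta d+\eta$.

We use the damper header to carry the *age* of a packet, counted from an instant $t_0$ at its source. Each node adds the residence time measured by its own clock, transmission included, with an error of at most $\epsilon_{\mathrm h}$. Age and earliness carry the same information, since their sum is a known delay budget.

Let $V=\nu+\eta+\rho\epsilon_{\mathrm h}$ be the *per-hop timing error*. If the packet is in its $k$th node at time $t$ and its age reads $y$, then summing (1) over the nodes gives
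$$|t-t_0-\Pi_{i,k}-y|\le kV+\delta|y|.\tag{2}$$

### C. Delay and Jitter

The delay of a packet runs from emission to delivery, and includes any wait at the source. The jitter of a flow is the largest difference between the delays of two of its packets. An *execution* is any choice of emission times, clocks, link latencies and header errors allowed above. It may be chosen with full knowledge of the mechanism, including its tables.

## IV. Auction Dampers

The mechanism has a slack $\varepsilon$ and positive integer parameters $W,m,A,G$ and $Q=A/\varepsilon$. Their values are given in Appendix A.

### A. Operation of a Source

The source of flow $i$ distributes its packets in round-robin order over $\ell_i$ *lanes* of period $P_i$, where
$$\ell_i=\lceil 3r_iW/\varepsilon\rceil,\qquad P_i=(1-2\varepsilon)\ell_i/r_i .$$

Each lane has its own *table* $U_0,\dots,U_{GQ-1}$, extended periodically to all integers. The entries of all tables are drawn once, independently and uniformly from $\{0,\dots,\lfloor(1-\varepsilon)P_i\rfloor\}$. *Slot* $j$ of the lane is at local time
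$$s_j=jP_i+U_j .$$
Slots $fQ,\dots,fQ+Q-1$ form *frame* $f$. The first $Q-A$ slots of a frame are *open*.

A new packet takes the earliest open slot $j_0$ of its lane that is neither past nor already assigned to a new packet. At local time $s_{j_0}$ it is *launched*: it starts waiting at port 1 with age zero. Of two packets in a lane, the *older* is the one with the smaller $j_0$.

The header contains the lane, the hop count, the age, $j_0$, the current slot $j$, a *credit*, and the $A$ differences $s_{j_0+a}-s_{j_0}$ for $1\le a\le A$. The *lateness* of the packet is $a=j-j_0$. Whenever a packet takes a slot, including its first, its credit is set to $\varphi(a)$, where
$$\varphi(0)=m,\qquad\varphi(a+1)=\varphi(a)+\lfloor\varphi(a)/m\rfloor .\tag{3}$$

### B. Operation of a Port

Each port has a free-running timer that *ticks* every $\rho W+\eta$ units of local time. The port applies two rules.

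**Rule 1 (damping).** A packet that waits at its port $k$ with slot $j$ becomes *due* when its age reaches $s_j-s_{j_0}+3kW$. The port then collects all its waiting packets with the same lane and slot. The oldest stops waiting, becomes a *bidder*, and takes the sum of their credits. The others are deferred.

**Rule 2 (auction).** At a tick, the *price* is zero if there are at most $W$ bidders. Otherwise it is the $(W+1)$th largest credit. Each bidder pays the smaller of its credit and the price. Bidders with credit left are transmitted back to back, and keep their slot and remaining credit. The others are deferred.

A *deferred* packet takes slot $j+1$ and waits at the same port. If its lateness would exceed $A$, it is discarded instead; we prove that this does not happen with valid tables. In any case, a packet never leaves its frame. Both rules are stateless.

**Example.** Suppose that three packets of a lane hold the same slot, with latenesses 0, 1 and 2, at ports 1, 4 and 9. If the first reaches port 4, it stops there and gives its remaining credit to the second. If it loses an auction earlier, the second starts with only its own credit. In every case, the slot delivers nothing only if the whole amount $\varphi(0)+\varphi(1)+\varphi(2)$ is paid. This is also the most that the slot can ever pay. The analysis rests on this equality, which is why credits are handed over.

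## V. Delay Analysis of Auction Dampers

Define
$$\lambda=\ln\big(2+H+\Pi+V+1/r_{\min}+\ln n\big),\qquad L=\lambda+\ln n .$$

**Theorem 1.** *For every $u\in(0,1)$ there is a constant $c$ with the following property. Fix a network as in Section III, with load at most $u$, and assume that*
$$\delta\,(H+\lambda L)\le 1/c .\tag{4}$$
*Use auction dampers with*
$$W=\big\lceil c\,(L^2+HV+\delta\lambda L/r_{\min})\big\rceil$$
*and the other parameters of Appendix A. With probability at least $1-\exp(-L)$, the tables are such that the following holds in every execution.*

1. *No packet is discarded.*
2. *Every packet of flow $i$ has delay at most $\Pi_i+D_i$, where*
$$D_i=\frac{b_i}{r_i}+c\lambda L\Big(\frac1{r_i}+W\Big)+3h_iW .\tag{5}$$
3. *With an ordinary damper added at the destination, the jitter of flow $i$ is at most*
$$J_i=\frac{2\big((h_i+1)V+\delta D_i\big)}{1-\delta},$$
*and its delay is at most $\Pi_i+D_i+J_i$.*

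The proof is in Appendices A–C and has three steps.

First, for all clock phases, one can mark $O(\lambda)$ slots per frame so that the unmarked slots overload no port. The ports do not know the marks. Second, the auction forces marked slots to pay a fixed fraction of all payments. Third, the credit of a slot can grow large only if earlier slots of its frame have paid much more.

Together, these facts bound the total payment in a time interval by half of its own supremum plus a polynomial term. Credits are exponential in the lateness, so the lateness is $O(\lambda L)$.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $H$, $\Pi$ and $1/r_{\min}$ are at most polynomial in $n$, that $HV\le1$, and that $\delta\le r_{\min}$. Then, with valid tables, the delay of flow $i$ is at most*
$$\Pi_i+\frac{b_i}{r_i}+O\Big(\Big(\frac1{r_i}+h_i\Big)\log^2n+\log^4n\Big).$$

*Proof.* Here $\lambda,L=O(\log n)$ and $W=O(\log^2 n)$. ∎

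Bounds for dampers are usually stated in terms of the total burst at a port. The next corollary has this form.

**Corollary 2.** *Suppose that the load is at most $u<1$, and that every link carries at most $N$ flows, with total burst at most $B$. Configure the mechanism with the rates*
$$r_i'=r_i+\frac{1-u}{4}\Big(\frac1N+\frac{b_i}{B}\Big),$$
*and assume (4) for these rates and for load $(1+u)/2$. Then, with valid tables, the delay of flow $i$ is at most*
$$\Pi_i+O\big(B+\lambda LN+(H+\lambda L)(L^2+HV)\big).$$

*Proof.* The new load is at most $(1+u)/2$. Also $b_i/r_i'=O(B)$ and $1/r_i'=O(N)$. By (4), the last term of $W$ contributes $O(\lambda LN)$ to (5). ∎

The total burst is thus paid a constant number of times, whereas a sum of per-hop bounds pays it at every hop.

*Remark.* Randomness is used only to choose the tables, after the routes and the latencies $\pi_e$ are fixed. The failure probability does not accumulate over packets or over time. We do not know how to verify a table efficiently.

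*Remark.* Timing errors contribute a term of order $h_iHV$ to (5). The analysis of ordinary dampers has a term of the same kind, because residual jitter accumulates along a path and increases the burst at each later hop [1, Corollary 1].

*Remark.* The constant $c$ produced by the proof is very large. At the drift $\delta=10^{-4}$ used in [1], the proof does not provide a usable configuration. Theorem 1 shows how delay can scale without synchronization, and is not a dimensioning rule.

## VI. Lower Bounds without Synchronization

In this section $\delta=V=\Pi=0$. Clocks have exact rates and arbitrary offsets, and nodes have always been running.

A mechanism is *open-loop* if each node acts deterministically on its local time, its own emissions, and what it has received on its input links, with local arrival times. Nodes may know the whole network, keep unlimited state, write any header, and send control messages in the direction of the links. Auction dampers with fixed tables are open-loop.

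An open-loop mechanism is *header-free* if nodes send only data packets, and a packet reveals only its flow and sequence number. A lost packet counts as having infinite delay.

Both lower bounds use *layered networks*. Take $M$ partitions of the flows into *groups* of size $N$; the $k$th partition is *layer* $k$. Each group has its own switch, joined by one shared link to its own splitter. A flow starts at its own source, crosses the switch and splitter of its group in layers $1,\dots,M$, and ends at its own destination. All other links are private, so each path has $2M+1$ links. Every flow has $b=1$ and $r=u/N$, for any $u\in(0,1]$.

**Theorem 2.** *For all $N\ge2$ and $M\ge1$, there is a layered network with $n=N^M$ flows in which every open-loop mechanism has worst-case delay at least $M(N+1)/2$. If the sources share a clock, delay $N+2M+1$ is achievable in the same network.*

The proof is in Appendix D. The inputs of a switch have disjoint pasts, so their worst cases can be shifted to coincide.

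**Theorem 3.** *Let $N\ge2$ be a power of two and let $M\ge1$. There is a layered network with $n<8\max(N,M)^3$ flows in which every header-free mechanism has worst-case delay at least $M(N+1)/2$.*

The proof is in Appendix E. Without a header, a switch cannot tell a packet that has already been delayed from one that has not.

## VII. Comparison of the Bounds

Fix $u<1$ and keep $\delta=V=\Pi=0$, so that (4) holds.

**Example 1 (the value of the header).** Take the network of Theorem 3 with $M=N$, which has $N^3$ flows. Every header-free mechanism has worst-case delay at least $N^2/2$. This covers FIFO, fair queuing, and regulators with any amount of per-flow state. By Corollary 1, auction dampers guarantee $O(N\log^2N)$. The delay is at least $2N+1$ even with a common clock.

**Example 2 (the value of synchronization).** Take the network of Theorem 2 with $N=M^4$, so that $\ln n=4M\ln M$. Here $\lambda=O(\log M)$, $L=O(M\log M)$ and $W=O(M^2\log^2M)$. By Theorems 1 and 2, the best worst-case delay of an open-loop mechanism lies between
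$$\Omega\Big(\frac1r\cdot\frac{\log n}{\log\log n}\Big)\quad\text{and}\quad O\Big(\frac1r\,\log n\,\log\log n\Big).$$
With a common clock, $O(1/r)$ is achievable.

## VIII. Conclusion

With fixed routes, equal packet lengths and link rates, and small enough drift and timing errors, stateless dampers achieve nearly additive worst-case delay at any fixed load below one. In this regime, synchronization improves the general delay guarantee by at most a polylogarithmic factor. For open-loop mechanisms, a nearly logarithmic factor can be necessary, and header-free mechanisms can be forced back to the multiplicative bound. It remains open to construct the tables explicitly, to obtain practical constants, and to determine the exact logarithmic factors.

## References

[1] E. Mohammadpour and J.-Y. Le Boudec, "Analysis of dampers in time-sensitive networks with non-ideal clocks," arXiv:2109.02757, 2021.

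[2] D. Verma, H. Zhang and D. Ferrari, "Delay jitter control for real-time communication in a packet switching network," *TRICOMM*, 1991.

[3] H. Zhang and D. Ferrari, "Rate-controlled static-priority queueing," *INFOCOM*, 1993.

[4] R. L. Cruz, "SCED+: Efficient management of quality of service guarantees," *INFOCOM*, 1998.

[5] L. Thomas and J.-Y. Le Boudec, "On time synchronization issues in time-sensitive networks with regulators and nonideal clocks," *Proc. ACM Meas. Anal. Comput. Syst.*, 2020.

[6] A. Parekh and R. Gallager, "A generalized processor sharing approach to flow control in integrated services networks: The multiple node case," *IEEE/ACM Trans. Netw.*, 1994.

[7] J. Specht and S. Samii, "Urgency-based scheduler for time-sensitive switched Ethernet networks," *ECRTS*, 2016.

[8] I. Stoica and H. Zhang, "Providing guaranteed services without per flow management," *SIGCOMM*, 1999.

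[9] M. Y. Naghmouchi et al., "Scalable damper-based deterministic networking," arXiv:2209.12052, 2022.

[10] A. Grigorjew, S. Geissler, J. Schmitt and T. Hossfeld, "Decentralized latency models and information flow for TSN shapers – A tutorial," arXiv:2610.11999, 2026.

[11] F. T. Leighton, B. Maggs and S. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, 1994.

[12] M. Andrews, A. Fernández, M. Harchol-Balter, T. Leighton and L. Zhang, "General dynamic routing with per-packet delay guarantees of O(distance + 1/session rate)," *SIAM J. Comput.*, 2000.

[13] M. Andrews and L. Zhang, "Minimizing end-to-end delay in high-speed networks with a simple coordinated schedule," *INFOCOM*, 1999.

[14] B. Haeupler, S. Patel, A. Roeyskoe, C. Stein and G. Zuzic, "Polylog-competitive deterministic local routing and scheduling," *STOC*, 2024; arXiv:2403.07410.

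[15] J. Massey and P. Mathys, "The collision channel without feedback," *IEEE Trans. Inf. Theory*, 1985.

[16] R. Bar-Yehuda and S. Even, "A local-ratio theorem for approximating the weighted vertex cover problem," *Ann. Discrete Math.*, 1985.

[17] N. Young, "On-line file caching," *Algorithmica*, 2002.

[18] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, 1997.

[19] J. Lundelius and N. Lynch, "An upper and lower bound for clock synchronization," *Inf. Control*, 1984.

[20] J. Schmidt, A. Siegel and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, 1995.

## Appendix: Proofs

### A. Choice of the Parameters

Let $\varepsilon=1/\lceil12/(1-u)\rceil$, so that $\varepsilon\le1/12$ and $u\le1-12\varepsilon$. Put $\alpha=\varepsilon^2/8$ and $X=\exp(\lambda)\ge4$. For a large constant $\kappa$, let $c=\kappa^3$ and
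$$G=\lceil X^\kappa\rceil,\qquad g=\Big\lceil\frac{20}{\alpha}\ln G\Big\rceil,\qquad m=\frac{6g}{\varepsilon},\qquad A=2m\lceil\log_2(nG^3)\rceil .$$

Let $\bar P=\max_iP_i$. The analysis also uses
$$\gamma=\varepsilon W,\qquad K=\lceil\log_2(nG^2)\rceil,\qquad z=\Big\lceil\frac2\alpha\Big(L+\ln\frac{22nG^2}{\alpha}\Big)\Big\rceil,$$
$$\theta=(H+2)V+\delta\big(2Q\bar P+3(H+1)W\big),\qquad\Lambda=Q\bar P+3(H+1)W+\Pi .$$
Here $\theta$ will bound the timing errors within a frame, and $\Lambda$ the lifetime of a frame. The definition of the lanes gives
$$\frac{2W}{\varepsilon}\le P_i\le\frac{\ell_i}{r_i}\le\frac1{r_i}+\frac{3W}{\varepsilon}.\tag{6}$$

If $\kappa$ is large enough in terms of $u$, then
$$\delta\le\varepsilon,\qquad\max(1,Kz,\theta)\le\gamma,\qquad\max(H,Q,\bar P,3\Lambda/\gamma+1)\le G .\tag{7}$$

To check this, let the implied constants depend on $u$ only. We have $g,m=O(\kappa\lambda)$, $K,z=O(\kappa L)$ and $A,Q=O(\kappa^2\lambda L)$. Condition (4) gives $\delta\le\kappa^{-3}$. Since $W\ge\kappa^3L^2$, both $1$ and $Kz$ are $O(W/\kappa)$. By (4) and (6),
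$$\theta=O\big(HV+\kappa^2\delta\lambda L/r_{\min}+\kappa^2\delta(\lambda L+H)W\big)=O(W/\kappa).$$
Finally, $L\le2X$ and $\delta\lambda L\le1$ give $W,\bar P=O(\kappa^3X^2)$ and $Q=O(\kappa^2X^2)$. The last maximum in (7) is therefore $O(\kappa^5X^4)$, which is at most $X^\kappa$ for large $\kappa$.

### B. Lemmas for Section V

By (1), consecutive ticks of a port are between $W$ and $W+\theta$ apart. At most $W$ bidders win an auction, so they are all transmitted within $W$ of the tick.

Fix a lane of flow $i$. Let $\sigma_f$ be the TAI time at which the source clock reads $fQP_i$. For slot $j$ in frame $f$ and $1\le k\le h_i+1$, define the *nominal time*
$$t_{j,k}=\sigma_f+(s_j-fQP_i)+3kW+\Pi_{i,k}.\tag{8}$$
Let $\mathcal B_j$ be the set of packets of the lane that hold slot $j$ at some time.

**Lemma 1.** *For any tables and any execution:*

*(a) Every packet that waits at port $k$ with slot $j$ starts doing so before $t_{j,k}-\theta$. If there are such packets, Rule 1 is applied once, to all of them together, within $\theta$ of $t_{j,k}$.*

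*(b) At most one packet is delivered with slot $j$. It arrives before $t_{j,h_i+1}-\theta$ and is the oldest in $\mathcal B_j$.*

*(c) Packets of frame $f$ bid only at ticks in $[\sigma_f,\sigma_f+\Lambda)$.*

*Proof.* (a) By (1), a packet is launched within $\delta QP_i+\eta$ of $\sigma_f+s_{j_0}-fQP_i$. Its age threshold in Rule 1 is at most $QP_i+3HW$. Hence, by (2), a packet that waits at $(j,k)$ from before $t_{j,k}-\theta$ would become due within $\theta$ of $t_{j,k}$. It therefore suffices to prove the first assertion.

We use induction on $j+k$ within the frame, and $4\theta<W$. A packet starts waiting at $(j,k)$ in one of three ways.

* It is launched, with $k=1$. This happens by $t_{j,1}-3W+\theta$.
* It arrives from port $k-1$. It became a bidder there by $t_{j,k-1}+\theta$, waited at most $W+\theta$ for a tick, and was transmitted within a further $W$. As $\nu\le\theta$, it arrives by $t_{j,k}-W+3\theta$.
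* It is deferred from slot $j-1$. This happens by $t_{j-1,k}+W+2\theta\le t_{j,k}-W+2\theta$, because $s_j-s_{j-1}\ge\varepsilon P_i\ge2W$.

All three times precede $t_{j,k}-\theta$.

(b) By (a), slot $j$ has at most one bidder at the last port. The arrival time follows as in the second case above.

We show by induction on $j$ that, if $p,p'\in\mathcal B_j$ and $p$ is older, then $p'$ does not take slot $j$ further downstream than $p$. The first slot of a frame has at most one packet. Assume the claim for $j$, and suppose that $p$ gives up slot $j$ at port $k$. If $p'$ holds slot $j$ at port $k$, Rule 1 collects it together with $p$, so it is not the bidder. Thus $p'$ gives up slot $j$ at port $k$ or earlier. Since a new packet starts at port 1, the claim holds for $j+1$.

The same argument shows that, if $p'$ is delivered with slot $j$, no older packet gives up that slot. Only one packet is delivered, so $p'$ is the oldest.

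(c) By (a), such a tick lies in $[t_{j,k}-\theta,\ t_{j,k}+W+2\theta]$ for some $j$ in the frame and $k\le h_i$. Now use (8). ∎

Let $\Omega_j$ be the total credit issued for slot $j$, that is,
$$\Omega_j=\sum_{p\in\mathcal B_j}\varphi\big(j-j_0(p)\big).$$
Let $Y_f$ be the total amount paid by the packets of frame $f$.

**Lemma 2.** *The bidders of slot $j$ pay at most $\Omega_j$ in total. If $j$ is in frame $f$, then $\Omega_j\le Qm+Y_f/m$.*

*Proof.* Credit passes only between packets that hold the same slot, which gives the first claim. A packet that gives up a slot has handed over or paid all its credit. So, if slot $j$ delivers nothing, its bidders pay exactly $\Omega_j$.

Let $j$ and $j+1$ be in the same frame. The set $\mathcal B_{j+1}$ consists of undelivered packets of $\mathcal B_j$ and at most one new packet, whose credit is $m$. If slot $j$ delivers nothing, (3) gives
$$\Omega_{j+1}\le\Omega_j+\Omega_j/m+m .$$

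Otherwise, let $a_1>a_2>\dots$ be the latenesses of the packets of $\mathcal B_j$. They are distinct because the initial slots are distinct. By Lemma 1(b), the delivered packet has lateness $a_1$. Since $a_v+1\le a_{v-1}$,
$$\Omega_{j+1}\le m+\sum_{v\ge2}\varphi(a_v+1)\le m+\sum_{v\ge2}\varphi(a_{v-1})\le m+\Omega_j .$$

In both cases, the increase is at most $m$ plus $1/m$ times the amount paid in slot $j$. The first slot of the frame has $\Omega_j\le m$. Summing the increases completes the proof. ∎

We now state the property required of the tables. Let $\mathcal F$ be the set of pairs (lane, frame number modulo $G$), which we also call frames. The slots of $\mathcal F$ correspond one-to-one to the table entries.

Let $\mathcal G=\gamma\mathbb Z\cap[-2\Lambda,\Lambda]$. A *window* is a pair $w=(e,t)$, where $e$ is a link used by some flow and $t\in\mathcal G$. Give each frame $f$ of a set $S\subseteq\mathcal F$ a *phase* $\tilde\sigma_f\in\mathcal G$. Slot $j$ of $f$ *hits* $(e,t)$ if $e$ is the $k$th link of its flow and the right side of (8), with $\tilde\sigma_f$ in place of $\sigma_f$, lies in $[t,t+W+5\gamma]$. Let $\mu_w(S)$ be the expected number of slots of $S$ that hit $w$, for random tables and these fixed phases.

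Since $\ell_i=P_ir_i/(1-2\varepsilon)$, a link carries at most $\bar P$ lanes. By (7), we obtain these counts:

* There are at most $G$ phases, $nG^2$ frames and $nG^2$ windows.
* At most $G^2$ frames cross a given link.
* At most $G^2$ windows lie on the path of a given frame.

**Lemma 3.** *With probability at least $1-\exp(-L)$, the tables have the following property. For every $S\subseteq\mathcal F$ and every choice of phases, one can mark at most $g$ slots in each frame of $S$ so that every window $w$ is hit by at most $(1+\varepsilon)\mu_w(S)+Kz$ unmarked slots of $S$.*

We call such tables *valid*.

*Proof.* A *pattern* consists of:

* distinct windows $w_1,\dots,w_T$, with $T\ge1$, and integers $x_1,\dots,x_T$;
* a set $R$ of frames with phases;
* for each $f\in R$, an index $v(f)$ such that $w_{v(f)}$ lies on the path of $f$.

With $R_v=\{f\in R:v(f)\ge v\}$ and $\mu_v=\mu_{w_v}(R_v)$, we require
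$$x_v\ge(1+\varepsilon)\mu_v+z\ \text{ for all }v,\qquad\sum_vx_v\ge g|R|/2 .\tag{9}$$
The pattern *occurs* if there are pairwise disjoint sets $\mathcal X_1,\dots,\mathcal X_T$, where $\mathcal X_v$ consists of $x_v$ slots of $R_v$ that hit $w_v$.

*Step 1: one pattern.* We count subsets, as in [20]. Put $y_v=\lceil\varepsilon x_v/4\rceil$. Count the $T$-tuples of pairwise disjoint sets in which the $v$th set consists of $y_v$ slots of $R_v$ that hit $w_v$. Distinct slots are independent, so the expected count is at most $\prod_v\mu_v^{y_v}/y_v!$. If the pattern occurs, the count is at least
$$\prod_v\binom{x_v}{y_v}\ge\prod_v\frac{\big((1-\varepsilon/4)x_v\big)^{y_v}}{y_v!}.$$
We have $(1+\varepsilon)(1-\varepsilon/4)\ge\exp(\varepsilon/2)$. By Markov's inequality and (9), the pattern occurs with probability at most
$$\exp\Big(-\alpha\sum_vx_v\Big)\le\exp\Big(-\frac{\alpha g|R|}{4}\Big)\prod_v\exp\Big(-\frac{\alpha x_v}{2}\Big)\le G^{-5|R|}\prod_v\exp\Big(-\frac{\alpha x_v}{2}\Big).$$

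*Step 2: all patterns.* Fix the windows. At most $TG^2$ frames can belong to $R$. Each has at most $G$ phases and, as the windows are distinct, at most $G^2$ possible indices. The sum of $G^{-5|R|}$ over these choices is at most
$$(1+G^{-2})^{TG^2}\le\exp(T).$$
Also, $\sum_{x\ge z}\exp(-\alpha x/2)\le(4/\alpha)\exp(-\alpha z/2)$. The probability that some pattern occurs is therefore at most
$$\sum_{T\ge1}\Big(\frac{4nG^2}{\alpha}\exp\Big(1-\frac{\alpha z}{2}\Big)\Big)^T\le\sum_{T\ge1}\Big(\frac{\exp(-L)}2\Big)^T\le\exp(-L).$$

*Step 3: marking.* Assume that no pattern occurs, and fix $S$ and the phases. A *round* on a nonempty set $S'$ starts with $Z=S'$ and no marks. While some window $w$ is hit by at least $(1+\varepsilon)\mu_w(Z)+z$ unmarked slots of $Z$, mark all these slots, and then remove from $Z$ every frame with more than $g$ marks. No window is selected twice, so the round ends.

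Let $w_v$ be the $v$th selected window and $x_v$ the number of slots marked at that step. Let $R$ be the set of frames that received a mark, and $v(f)$ the last step at which $f$ received one. The slots marked at step $v$ belong to $R_v$, and $R_v$ is contained in the set $Z$ at the start of that step. Thus the first condition of (9) holds.

Since no pattern occurs, either nothing was marked or $\sum_vx_v<g|R|/2$. In both cases, fewer than $|S'|/2$ frames were removed.

Keep the marks on the final set $Z$, erase the others, and run a new round on $S'\setminus Z$. Starting from $S$, no frame is left after $K$ rounds. The final sets $Z$ of the rounds partition $S$. Each has at most $g$ marks per frame and contributes at most $(1+\varepsilon)\mu_w(Z)+z$ unmarked hits to $w$. Summing over the rounds proves the lemma. ∎

For an interval $I=[t_0,t_0+\Lambda)$, call a frame *active* if $\sigma_f\in[t_0-\Lambda,t_0+\Lambda)$. By Lemma 1(c), only active frames bid during $I$.

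**Lemma 4.** *Assume valid tables, and fix an execution and an interval $I$. There are at most $nG^2$ active frames. One can mark at most $g$ slots in each so that, at every tick in $I$, at most $(1-\varepsilon)W$ bidders hold unmarked slots.*

*Proof.* In one lane, $\sigma_{f+1}-\sigma_f\ge QP_i-\theta\ge\gamma$. So the active frames of the lane are consecutive and number at most $2\Lambda/\gamma+1\le G$. The active frames are therefore distinct elements of $\mathcal F$. Let $S$ be this set, and let $\tilde\sigma_f$ be $\sigma_f-t_0$ rounded down to $\gamma\mathbb Z$. Take the marks of Lemma 3.

Consider a tick at time $\tau\in I$ on link $e$. Its bidders became bidders during $[\tau-W-\theta,\tau]$. By Lemma 1(a), they hold distinct slots, with nominal times in $[\tau-W-2\theta,\tau+\theta]$. When $\sigma_f$ is replaced by $\tilde\sigma_f$, these times lie in
$$[\tau-t_0-W-3\gamma,\ \tau-t_0+\gamma].$$
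Rounding the left end down to $\gamma\mathbb Z$ gives a window $w$ that all these slots hit.

It remains to bound $\mu_w(S)$. As $U_j$ varies, the position of slot $j$ stays in an interval of length $(1-\varepsilon)P_i$. In one lane, these intervals are separated by at least
$$\varepsilon P_i-\theta-\gamma\ge2W-2\gamma>W+5\gamma ,$$
including across frame boundaries. So at most one slot of the lane can hit $w$, and it does so with probability at most
$$\frac{W+5\gamma+1}{(1-\varepsilon)P_i}\le\frac{(1+6\varepsilon)W}{(1-\varepsilon)P_i}.$$
The sum of $1/P_i$ over the lanes on $e$ is at most $u/(1-2\varepsilon)$. Hence
$$(1+\varepsilon)\mu_w(S)\le\frac{(1+\varepsilon)(1+6\varepsilon)(1-12\varepsilon)}{(1-\varepsilon)(1-2\varepsilon)}\,W\le(1-2\varepsilon)W,$$
because the numerator is at most $1-5\varepsilon\le(1-\varepsilon)(1-2\varepsilon)^2$. Finally, $Kz\le\varepsilon W$ by (7). ∎

### C. Proof of Theorem 1

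Fix valid tables and any execution.

**No packet is discarded.** Let $Y(I)$ be the total amount paid in the network during an interval $I=[t_0,t_0+\Lambda)$, and let $Y^*=\sup_IY(I)$. There are finitely many packets and each takes at most $A+1$ slots, so $Y^*$ is finite.

Fix $I$ and the marks of Lemma 4. An auction in $I$ with price $\psi$ collects
$$\int_0^\psi\#\{\text{bidders with credit}>y\}\,dy .$$
For $0\le y<\psi$, more than $W$ bidders are counted, and at most $(1-\varepsilon)W$ of them hold unmarked slots. Marked slots therefore pay at least a fraction $\varepsilon$ of the amount collected. By Lemma 2,
$$Y(I)\le\frac1\varepsilon\sum_{j\text{ marked}}\Omega_j\le\frac g\varepsilon\sum_{f\text{ active}}\Big(Qm+\frac{Y_f}m\Big).$$

By Lemma 1(c), all payments of active frames fall in $[t_0-\Lambda,t_0+2\Lambda)$, so their sum is at most $3Y^*$. Since $g/\varepsilon=m/6$,
$$Y(I)\le\frac{nG^2Qm^2}{6}+\frac{Y^*}{2}.$$
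Taking the supremum gives $Y^*\le nG^2Qm^2/3$. Every frame has $Y_f\le Y^*$. Thus, by Lemma 2 and (7), every slot satisfies
$$\Omega_j\le Qm\,(1+nG^2/3)<mnG^3 .$$

On the other hand, (3) gives $\varphi(a+1)\ge(1+\frac1{2m})\varphi(a)$, so
$$\varphi(A)\ge m\,2^{A/(2m)}\ge mnG^3 .$$
No packet therefore reaches lateness $A$, and none is discarded.

**Delay at the source.** Consider packet number $q$ of a lane of flow $i$. Let $q-k$ be the last packet, up to and including $q$, that took the first open slot at or after its own emission. Then $q$ takes the $(k+1)$th open slot counted from the emission of $q-k$.

Any $y$ consecutive slots contain at least $(1-\varepsilon)(y-A)$ open ones. The first $y$ slots counted from any instant occur within local time $(y+1)P_i$. So $q$ is launched within local time
$$\Big(\frac{k+1}{1-\varepsilon}+A+2\Big)P_i$$
of the emission of $q-k$. Since $\delta\le\varepsilon$, we have $\rho P_i/(1-\varepsilon)\le\ell_i/r_i$. In TAI, this duration is therefore at most $(k+A+3)\ell_i/r_i+\eta$.

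From packet $q-k$ to packet $q$ of the lane, the flow emits $k\ell_i+1$ packets. This takes at least $(k\ell_i+1-b_i)/r_i$. Hence $q$ waits at most
$$\frac{b_i}{r_i}+(A+3)\frac{\ell_i}{r_i}+\eta .\tag{10}$$

**Delay in the network.** The packet is launched no earlier than $\sigma_f+s_{j_0}-fQP_i-\theta$. By Lemma 1(b), it arrives before $t_{j,h_i+1}-\theta$ for some $j\le j_0+A$. The difference is at most
$$(A+1)P_i+3(h_i+1)W+\Pi_i .\tag{11}$$
Add (10) and (11), and use (6) and $\eta\le W$. The delay is at most
$$\Pi_i+\frac{b_i}{r_i}+(2A+4)\Big(\frac1{r_i}+\frac{3W}\varepsilon\Big)+4W+3h_iW .$$
Since $A=O(\kappa^2\lambda L)$ and $c=\kappa^3$, this is at most $\Pi_i+D_i$ for large $\kappa$.

**Jitter.** Give each packet a second age field, started at its emission. The destination releases the packet when this field reads
$$x=\frac{D_i+(h_i+1)V}{1-\delta}.$$
By (2) and the delay bound, the field reads at most $x$ on arrival. By (2) again, the delay at release is within $(h_i+1)V+\delta x=J_i/2$ of $\Pi_i+x$. Since $x-J_i/2=D_i$, the delay lies in $[\Pi_i+D_i,\ \Pi_i+D_i+J_i]$. ∎

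### D. Proof of Theorem 2

Index the flows by $i=(i_1,\dots,i_M)\in\{0,\dots,N-1\}^M$. A group of layer $k$ consists of the $N$ flows that agree outside coordinate $k$.

**Lower bound.** Consider executions in which each flow emits at most one packet. Let $d_k(i)$ be the supremum of the time from the emission of the packet of $i$ to its arrival at the switch of layer $k+1$, or at its destination if $k=M$. We may assume that these numbers are finite. Clearly $d_0(i)\ge0$.

Fix a group $\Gamma$ of layer $k$. For $i\in\Gamma$, the arrival of its packet at the switch of $\Gamma$ depends only on the nodes upstream of its input link. These are the sources of the flows that agree with $i$ in coordinates $k,\dots,M$, and the nodes that those flows cross in layers $1,\dots,k-1$. No link enters this set of nodes. The sets for different $i\in\Gamma$ are disjoint, because the flows of $\Gamma$ differ in coordinate $k$.

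Let $\xi>0$. For each $i\in\Gamma$, take an execution of its set of nodes that comes within $\xi$ of $d_{k-1}(i)$. Translating all its clocks and emissions by the same amount gives another execution, with the same local views. Translate the $N$ executions so that the $N$ packets reach the switch together, and combine them.

The $N$ transmissions on the shared link then end at least $1,2,\dots,N$ time units later, in some order. Letting $\xi\to0$,
$$\sum_{i\in\Gamma}d_k(i)\ge\sum_{i\in\Gamma}d_{k-1}(i)+\frac{N(N+1)}2 .$$
Summing over groups and layers shows that the average of $d_M(i)$ is at least $M(N+1)/2$.

**Common clock.** Source $i$ sends each packet at the first integer time, at or after its emission, that is congruent to $i_1+\dots+i_M$ modulo $N$. Emissions are at least $N$ apart, so these times are distinct. All other nodes forward immediately. The flows of a group have distinct residues and have crossed equally many links, so they never conflict. The delay is less than $N+2M+1$. ∎

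### E. Proof of Theorem 3

Let $q$ be the least power of two with $q\ge\max(N,M)$, and index the flows by $\mathbb F_q^3$. Choose distinct $\xi_1,\dots,\xi_M\in\mathbb F_q$ and put $\mathbf v_k=(1,\xi_k,\xi_k^2)$. Any set of at most three of these vectors is linearly independent. To form layer $k$, split each line with direction $\mathbf v_k$ into groups of size $N$.

Call two distinct flows *mates* if they share a group. The construction has two properties.

1. Two distinct flows share at most one group.
2. If $i'$ and $i''$ are mates of $i$ in different layers $k$ and $k'$, then they are distinct and share no group. Indeed, $i'-i''$ is a combination of $\mathbf v_k$ and $\mathbf v_{k'}$ with both coefficients nonzero, so it is not a multiple of any of the directions.

For a group $\Gamma$, suppose that the first packets of its $N$ flows reach its switch at local time zero, and that nothing else ever arrives there. The mechanism is header-free, so this determines the local time $\tau_\Gamma(i)$ at which the transmission of $i$ ends. The average of $\tau_\Gamma(i)$ over $\Gamma$ is at least $(N+1)/2$. Hence some flow $i$, with groups $\Gamma_1,\dots,\Gamma_M$, satisfies
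$$\sum_{k=1}^M\tau_{\Gamma_k}(i)\ge\frac{M(N+1)}2 .$$

Let $i$ and its mates emit one packet each, and let all other flows be silent. We may assume that no packet is lost. By properties 1 and 2, before a mate meets $i$ it crosses only nodes that no other emitting flow visits. Its arrival time at the meeting switch can therefore be chosen freely, by translating its emission and the clocks of those nodes.

For $k=1,\dots,M$ in turn, let $t_k$ be the time at which $i$ reaches the switch of $\Gamma_k$. Choose the clock of that switch to read zero at $t_k$, and make the mates in $\Gamma_k$ arrive at $t_k$. These choices do not affect the nodes that $i$ crosses earlier. The packet of $i$ then spends $\tau_{\Gamma_k}(i)$ in the $k$th switch for every $k$, so its delay is at least $M(N+1)/2$. ∎
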